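# The Size of the Quasimonotonicity Gap for Polynomials and Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Nam showed that the generalized quasimonotonicity condition of Lara, Marcavillaca, and Vuong, with modulus $\sigma>0$, does not force a $C^\infty$ function to be strongly quasiconvex. We determine how much of this gap survives for polynomials and for weakly convex functions. First, a polynomial of degree at most $d$ that satisfies the condition on an open convex set is strongly quasiconvex with modulus $\xi_d\sigma$, where $\xi_d$ is the first positive node of a Gauss–Radau or Gauss–Lobatto rule. This constant has order $d^{-2}$, and it is optimal in every dimension when the domain may vary. Second, we find the optimal constant on the whole real line for every even $d\ge8$. Third, we construct polynomials showing that the order $d^{-2}$ is also optimal on the whole of $\mathbb R^n$, for every $n$. Finally, for differentiable $\rho$-weakly convex functions the optimal modulus is $\sigma/\sqrt{3+2\rho/\sigma}$. For convex functions this is $\sigma/\sqrt3$.

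## 1. Introduction and Preliminaries

A differentiable function is quasiconvex exactly when its gradient is quasimonotone. Polyak's strong quasiconvexity [7] is a quantitative version of quasiconvexity, and its modulus enters growth estimates and convergence rates; see the survey [3]. It is therefore useful to know how much of the modulus can be read from the gradient.

Two gradient conditions are relevant. For $\sigma>0$, each is required at all pairs $x,y$ of the domain:

$$
f(x)\le f(y)\quad\Longrightarrow\quad\langle\nabla f(y),x-y\rangle\le-\frac\sigma2\|x-y\|^2,\tag{$B_\sigma$}
$$

$$
\max\bigl\{\langle\nabla f(x),x-y\rangle,\ \langle\nabla f(y),y-x\rangle\bigr\}\ge\frac\sigma2\|x-y\|^2.\tag{$C_\sigma$}
$$

The first is now well understood. After results with the modulus $\sigma/2$ in [10, 4], Bao and Nam proved that $(B_\sigma)$ is equivalent to strong quasiconvexity with modulus $\sigma$ [1, Theorem 3.2]. Matos Ascona et al. [6] extended this equivalence to nonsmooth functions.

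The second is the generalized quasimonotonicity condition of Lara, Marcavillaca, and Vuong [5], written symmetrically. They proved that it is necessary for strong quasiconvexity and asked whether it is sufficient. Bao and Nam answered with a $C^\infty$ function on $\mathbb R$ that satisfies $(C_\sigma)$ and has no positive modulus [1, Example 3.5 and Remark 3.10]. Their function is built from infinitely many bumps of growing height.

This leaves open whether a counterexample can be a polynomial or a convex function and, if it cannot, how much of the modulus is lost in those classes. We know of no earlier sharp bounds of this kind. Table 1 lists the ones obtained here, with $j_\nu$ denoting the first positive zero of the Bessel function $J_\nu$.

| Functions | Domain | Optimal $\theta$ |
|---|---|---|
| $C^\infty$ (Bao and Nam [1]) | $\mathbb R$ | $0$ |
| Polynomials of degree $\le d$, $d\ge2$ | all open convex subsets of $\mathbb R^n$ | $\xi_d\sim j_1^2/d^2$ |
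| Polynomials of degree $\le d$, $d\ge8$ even | $\mathbb R$ | $\zeta_d\sim j_2^2/d^2$ |
| Polynomials of degree $\le d$, $d\ge2$ | $\mathbb R^n$ | of order $d^{-2}$, uniformly in $n$ |
| Differentiable, $\rho$-weakly convex | $\mathbb R^n$, or all its open convex subsets | $(3+2\rho/\sigma)^{-1/2}$ |

*Table 1: The largest $\theta$ for which $(C_\sigma)$ guarantees the modulus $\theta\sigma$. The dimension $n\ge1$ is arbitrary.*

Our results fall into three groups.

1. *Exact constants for polynomials.* No polynomial is a counterexample, and the optimal constants $\xi_d$ and $\zeta_d$ are given by extreme zeros of Jacobi polynomials (Theorems 3.1 and 3.3). Real analyticity does not suffice (Remark 3.4).
2. *Polynomials on the whole space.* The extremal examples for $\xi_d$ live on thin neighborhoods of a segment. A different construction shows that imposing $(C_\sigma)$ on all of $\mathbb R^n$ improves $\xi_d$ by at most an absolute factor (Theorem 4.4).
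3. *Weakly convex functions.* A one-sided curvature bound also excludes counterexamples, and we find the optimal modulus (Theorem 5.2). Even convexity does not restore the modulus $\sigma$.

Section 2 sets up the passage between functions of one and of several variables. Sections 3, 4, and 5 treat the three groups in turn, and Section 6 concludes.

In what follows, $C$ is a nonempty open convex subset of a real normed space, and derivatives are Gâteaux derivatives. A differentiable $f\colon C\to\mathbb R$ is a *polynomial of degree at most $d$* if all its restrictions to segments are. For $\rho\ge0$, it is *$\rho$-weakly convex* if
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\rho\|x-y\|^2,\qquad x,y\in C.$$
On $\mathbb R^n$ we use the Euclidean norm $|\cdot|$. In the constructions we write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $e_1=(1,0)$, with $y$ absent when $n=1$. The derivative in a direction $v$ is $\partial_v$, and $s_+:=\max\{s,0\}$.

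**Definition 1.1.** For $\mu\ge0$, a function $f\colon C\to\mathbb R$ is *$\mu$-quasiconvex* if
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\mu2\lambda(1-\lambda)\|x-y\|^2$$
for $x,y\in C$ and $\lambda\in(0,1)$. The supremum of such $\mu$ is denoted by $\operatorname{sqc}(f)$, and $f$ is *strongly quasiconvex* when it is positive.

## 2. Reduction to segments

We use the following characterization throughout.

**Theorem 2.1** (Bao and Nam [1, Theorem 3.2]). *For $\mu\ge0$, a differentiable function on $C$ is $\mu$-quasiconvex if and only if it satisfies $(B_\mu)$.*

Let $x\ne y$ and $f(x)\le f(y)$. The *trace* of $f$ at this pair is
$$h(t):=\frac{2f(y+t(x-y))}{\sigma\|x-y\|^2},\qquad\text{with}\qquad g:=h',\quad a:=-g(0).$$
Thus $h(1)\le h(0)$.

**Lemma 2.2.** *Let $f$ satisfy $(C_\sigma)$. Every trace satisfies*
$$\max\{-g(s),g(t)\}\ge t-s\qquad(s<t)\tag{2.1}$$
*on its domain. In particular,*
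$$a>0,\qquad g(t)\ge t\quad\text{for }a<t\le1.\tag{2.2}$$
*If $a\ge\theta\ge0$ for all traces, then $f$ is $\theta\sigma$-quasiconvex.*

**Proof.** Inequality (2.1) is $(C_\sigma)$ at the points with parameters $s$ and $t$. Taking $s=0$ gives $g(t)\ge t$ for $t>a_+$. If $a\le0$, this contradicts $h(1)\le h(0)$. Finally, the bound $a\ge\theta$ for all traces is $(B_{\theta\sigma})$, so Theorem 2.1 applies. $\square$

The examples start from functions for which (2.1) holds strictly.

**Definition 2.3.** A *model of slope $a$* is a function $h\in C^\infty(\mathbb R)$ with $h(1)\le h(0)$ whose derivative $g$ has the following properties: $g(0)=-a$; inequality (2.1) is strict for $0\le s<t\le1$; and $g'>2$ at every zero of $g$ in $[0,1]$.

**Lemma 2.4.** *Let $g(t)=(t-\tau)q(t)$ on an interval. Suppose that $q\ge b>0$ to the left of $\tau$, that $q\ge b'>0$ to its right, and that $1/b+1/b'<1$. Then (2.1) holds strictly on that interval.*

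**Proof.** For $s<t$, put $u:=(\tau-s)_+$ and $w:=(t-\tau)_+$, so that $u+w\ge t-s>0$. Then
$$\max\{-g(s),g(t)\}\ge\max\{bu,b'w\}\ge\frac{u+w}{1/b+1/b'}>t-s.\qquad\square$$

When a segment in $\mathbb R^n$ is parametrized by arc length on $[0,\ell]$, primes denote derivatives along it. In this notation, $(C_\sigma)$ requires $\max\{-f'(0),f'(\ell)\}\ge\sigma\ell/2$ on every segment. Let $I:=[0,e_1]$, and let $U_\varepsilon$ be its open $\varepsilon$-neighborhood.

**Lemma 2.5** (Thickening a model). *Let $h$ be a model of slope $a$, and set $F(t,y):=h(t)+2|y|^2$. There is $\varepsilon\in(0,1)$ such that:*

*(i) $F$ satisfies $(C_{2+2\varepsilon})$ on $U_\varepsilon$;*

*(ii) if $x\in U_\varepsilon$, $|v|=1$, and $|\partial_vF(x)|\le\varepsilon$, then $\partial_v^2F(x)\ge2$.*

*Moreover, a function that agrees with $F$ near $I$ is not $\mu$-quasiconvex for any $\mu>2a$.*

**Proof.** Let $x=(t,0)\in I$, and let $v=(v_1,w)$ be a unit vector. Then $\partial_vF(x)=g(t)v_1$ and $\partial_v^2F(x)=g'(t)v_1^2+4|w|^2$. Hence
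$$\partial_vF(x)=0\quad\Longrightarrow\quad\partial_v^2F(x)>2.\tag{2.3}$$
Compactness gives (ii) for all small $\varepsilon$.

Suppose that (i) fails along a sequence $\varepsilon_j\to0$. After passing to a subsequence, the endpoints, directions, and lengths of the offending segments converge. A positive limiting length contradicts the strict form of (2.1) on $[0,1]$. If the limiting length is zero, the limiting point and direction satisfy $\partial_vF(x)=0$ and, by the mean value theorem, $\partial_v^2F(x)\le2$. This contradicts (2.3).

For the last assertion, $(B_\mu)$ at the pair $(e_1,0)$ reads $-a\le-\mu/2$. $\square$

## 3. Exact constants for polynomials

### 3.1. Arbitrary convex domains

For $d\ge2$, write $d-1=2r+\beta$ with $\beta\in\{0,1\}$. Let $t_1<\dots<t_r$ be the zeros of the Jacobi polynomial $P_r^{(1,\beta)}(1-2t)$, which is orthogonal on $[0,1]$ for the weight $t(1-t)^\beta$. Let $\mathcal N_d$ consist of these zeros, the point $0$, and, when $\beta=1$, the point $1$.

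The Gauss–Radau rule ($\beta=0$) and the Gauss–Lobatto rule ($\beta=1$) provide weights $w_z>0$ such that
$$\int_0^1Q=\sum_{z\in\mathcal N_d}w_zQ(z)\qquad\text{whenever }\deg Q\le d-1;\tag{3.1}$$
see [2, Section 1.4]. Let $\xi_d$ be the smallest positive node. Its first values are
$$\xi_2=1,\qquad\xi_3=\frac23,\qquad\xi_4=\frac12,\qquad\xi_5=\frac{6-\sqrt6}{10},\qquad\xi_6=\frac{5-\sqrt5}{10}.$$
If $\cos\vartheta_r$ is the largest zero of $P_r^{(\nu,\beta)}$, then $r\vartheta_r\to j_\nu$ [8, Theorem 8.1.1]. Consequently $d^2\xi_d\to j_1^2\approx14.68$.

The use of quadrature to locate a zero of a derivative is classical. It underlies Tchakaloff's refinement of Rolle's theorem [9] and Chebyshev's extremal problem in [8, Section 7.72]. Here we combine it with (2.2) to bound an endpoint slope.

**Theorem 3.1.** *Let $d\ge2$ and $\sigma>0$.*

*(a) A polynomial of degree at most $d$ that satisfies $(C_\sigma)$ on $C$ is $\xi_d\sigma$-quasiconvex on $C$.*

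*(b) For every $n\ge1$ and $a>\xi_d$, there are a bounded open convex set $C\subset\mathbb R^n$ and a polynomial $f$ of degree at most $d$ that satisfies $(C_\sigma)$ on $C$ and has $\operatorname{sqc}(f|_C)\le a\sigma$.*

**Proof.** (a) Suppose that some trace has $a<\xi_d$. By (2.2), $g(z)\ge z$ at every positive node. Applying (3.1) to $g$ and to $t$ gives
$$0\ge\int_0^1g\ge-w_0a+\sum_{z>0}w_zz=\frac12-w_0a.$$
Applying it to $1-t$ gives $w_0\le1/2$. Since $a<1$, this is a contradiction. Lemma 2.2 finishes the proof.

(b) For $d=2$, take $f=\sigma|x|^2/2$ on the unit ball. For $d\ge3$ we have $\xi_d=t_1<1$. Set
$$p(t):=t(1-t)^\beta\prod_{i=2}^r(t-t_i)^2.$$
This polynomial has degree $d-2$ and is nonnegative on $[0,1]$. By (3.1), $\int_0^1(t-\xi_d)p=0$.

Fix $\tau$ with $\xi_d<\tau<\min\{a,1\}$. Then $\int_0^1(t-\tau)p<0$, so $\int_0^1(t-\tau)(p+\eta t)<0$ for some $\eta>0$. Define
$$g(t):=(t-\tau)\Bigl(\frac a\tau+K\bigl(p(t)+\eta t\bigr)\Bigr).\tag{3.2}$$
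We have $g(0)=-a$. For large $K$ we also have $\int_0^1g<0$ and $g'(\tau)>2$, and Lemma 2.4 applies on $[0,1]$ with $b=a/\tau>1$ and $b'=b+K\eta\tau$. A primitive of $g$ is therefore a model of slope $a$ and degree at most $d$. Take $f=\sigma F/2$ on $U_\varepsilon$, with $F$ and $\varepsilon$ from Lemma 2.5. $\square$

**Remark 3.2** (Strong pseudomonotonicity). For $d\ge4$, part (a) remains true under the weaker assumption
$$\langle\nabla f(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle\nabla f(y),y-x\rangle\ge\frac\sigma2\|y-x\|^2.$$
For a trace and $s<t$, this says that $g(s)\ge0$ implies $g(t)\ge t-s$, and that $g(t)\le0$ implies $-g(s)\ge t-s$. As before, $a>0$.

Suppose that $a<\xi_d$. The second implication gives $g>0$ on $(a,1]$, and the first then gives $g(t)\ge t-a$ there. Thus $g(z)\ge z-a$ at every node, and $\int_0^1g\ge1/2-a$. By Theorem 3.1 the constants $\xi_d$ are nonincreasing, so $a<\xi_4=1/2$. This contradicts $\int_0^1g\le0$.

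### 3.2. The real line

The polynomial (3.2) is not designed to satisfy (2.1) outside $[0,1]$. On the whole line, a double zero at $0$ replaces the simple one, and the constant changes.

For $d=2m$, let $z_1<\dots<z_{m-1}$ be the zeros of $P_{m-1}^{(2,0)}(1-2t)$, and put $\zeta_d:=z_1$. These are the nodes of the Gauss rule for the weight $t^2$ on $[0,1]$, which has positive weights and is exact up to degree $2m-3$. As above, $d^2\zeta_d\to j_2^2\approx26.37$.

**Theorem 3.3.** *Let $d\ge8$ be even and let $\sigma>0$. A polynomial of degree at most $d$ that satisfies $(C_\sigma)$ on $\mathbb R$ is $\zeta_d\sigma$-quasiconvex. The constant $\zeta_d$ cannot be increased.*

**Proof.** Write $\zeta:=\zeta_d$. For $d=8$, the orthogonal polynomial is a multiple of $56t^3-105t^2+60t-10$, which changes sign on $(0,3/10)$. By interlacing, $\zeta<3/10$ for all even $d\ge8$.

*Step 1 (factoring a trace).* A trace now satisfies (2.1) on $\mathbb R$. Hence $g$ is negative far to the left and positive far to the right, and it has a zero $\tau$. Using $\tau$ as one of the two points in (2.1) shows that $g(t)=(t-\tau)q(t)$ with $q\ge1$ on $\mathbb R$. Therefore $q=1+|P|^2$ for a complex polynomial $P$ of degree at most $m-1$.

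Put $b:=|P(0)|$ and $\|Q\|_i^2:=\int_0^1t^i|Q|^2$ for $i=0,1$. The relations $g(0)=-a$ and $\int_0^1g\le0$ become
$$a=\tau(1+b^2),\qquad\frac12+\|P\|_1^2\le\tau\bigl(1+\|P\|_0^2\bigr).\tag{3.3}$$

*Step 2 (the lower bound).* If $\deg Q\le m-1$ and $Q(0)=0$, the Gauss rule applied to $(t-\zeta)|Q(t)/t|^2$ gives $\sqrt\zeta\,\|Q\|_0\le\|Q\|_1$. Take $Q=P-P(0)(1-t)^3$. The triangle inequality yields
$$\sqrt\zeta\,\|P\|_0\le\|P\|_1+b\kappa,\qquad\kappa:=\sqrt{1/56}+\sqrt{\zeta/7}.$$
Here $\kappa^2<1/5$, so $\kappa^2+\zeta<1/2$. By the Cauchy–Schwarz inequality and (3.3),
$$\zeta\bigl(1+\|P\|_0^2\bigr)\le(1+b^2)\bigl(\|P\|_1^2+\kappa^2+\zeta\bigr)\le a\bigl(1+\|P\|_0^2\bigr).$$
Thus $a\ge\zeta$, and Lemma 2.2 applies.

*Step 3 (optimality).* Let $\zeta<\tau<a$ and $p(t):=t^2\prod_{i=2}^{m-1}(t-z_i)^2$. The Gauss rule gives $\int_0^1(t-\zeta)p=0$. Choose $\eta>0$ with $\int_0^1(t-\tau)(p+\eta t^2)<0$, and put
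$$g(t):=(t-\tau)\Bigl(\frac a\tau+K\bigl(p(t)+\eta t^2\bigr)\Bigr).$$
For large $K$ we have $\int_0^1g<0$, and Lemma 2.4 applies on all of $\mathbb R$. A primitive $h$ of $g$ therefore has degree at most $d$ and satisfies $(C_2)$ on $\mathbb R$. Condition $(B_\mu)$ at the pair $(1,0)$ gives $\operatorname{sqc}(h)\le2a$. Multiply by $\sigma/2$. $\square$

**Remark 3.4** (An entire counterexample). The example of Bao and Nam has the analytic variant
$$f(x):=\int_0^xt\,(2+e^t\sin^2t)\,dt.$$
Since $f'(t)/t\ge2$, it satisfies $(C_2)$ on $\mathbb R$. The values $f(N\pi)$ grow exponentially with the integer $N$, whereas $f(-N^2)\le N^4+1$ and $f'(N\pi)=2N\pi$. For large $N$, condition $(B_\mu)$ at $(-N^2,N\pi)$ gives $\mu\le4\pi/(N+\pi)$. Hence $\operatorname{sqc}(f)=0$.

## 4. Polynomials on the whole space

In several variables, a global example must satisfy (2.1) along every line. We first build a quasiconvex polynomial of degree $O(m)$ with a sublevel set of length at least $1/2$, whose minimizer lies within $O(m^{-2})$ of one boundary point. We then steepen it away from that point, at the cost of tripling the degree.

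### 4.1. An asymmetric quasiconvex polynomial

The building block is a polynomial substitute for $\delta/(\delta+t)$, obtained from the classical Fejér kernels.

**Lemma 4.1.** *There is an absolute constant $c\ge1$ with the following property. For every integer $m\ge2$ and $\delta:=m^{-2}$, there is a polynomial $p$ of degree at most $2m$, positive and decreasing on $(-\infty,1]$, such that $p(0)=1$ and*
$$\frac{\delta}{c(\delta+t)}\le p(t)\le\frac{c\delta}{\delta+t},\qquad\frac1{c(\delta+t)}\le-\frac{p'(t)}{p(t)}\le\frac c{\delta+t}\qquad(0\le t\le1).\tag{4.1}$$
*In addition, for $s\ge0$ and $-s\le t\le1+s$,*
$$|p(t)|\le p(-s),\qquad\delta|p'(t)|\le c\,p(-s),\qquad s\le c\delta\,p(-s).\tag{4.2}$$

**Proof.** In this proof, $\asymp$ and $\lesssim$ involve absolute constants only. With $T_j$ the Chebyshev polynomials, define
$$u(t):=\frac1{m^3}\sum_{j=1}^m\frac{1-T_j(1-2t)}t,\qquad q(t):=\delta+\frac1\delta\int_t^1u^2,\qquad p:=\frac q{q(0)}.$$
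Then $\deg p\le2m$, and $p$ is positive and decreasing on $(-\infty,1]$.

*Step 1 (inside the interval).* Write $1-2t=\cos\vartheta$ with $0\le\vartheta\le\pi$. We claim that
$$\sum_{j=1}^m(1-\cos j\vartheta)\asymp m\min\{1,m^2\vartheta^2\}.$$
The upper bound holds term by term. For the lower bound when $\vartheta\le2\pi/m$, keep the terms with $j\le m/2$ and use $1-\cos j\vartheta\ge2(j\vartheta/\pi)^2$. When $\vartheta\ge2\pi/m$, use $|\sum_j\cos j\vartheta|\le1/\sin(\vartheta/2)\le m/2$.

Since $t\asymp\vartheta^2$, we obtain $u(t)\asymp\delta/(\delta+t)$ on $[0,1]$. Hence $q(t)\asymp\delta/(\delta+t)$ and $-q'(t)\asymp\delta/(\delta+t)^2$ there. This gives $q(0)\asymp1$ and (4.1).

*Step 2 (outside the interval).* Fejér's identity
$$\frac{1-T_j(1-2t)}t=2\sum_{|i|<j}(j-|i|)\,T_{|i|}(1-2t)$$
shows that $u$ is a nonnegative combination of the $T_i(1-2t)$ with $i<m$. Hence $|u(t)|\le u(-s)$ for $-s\le t\le1+s$. In particular, $|q(1+r)|\le q(-r)$ for $r\ge0$. Together with the monotonicity of $q$, this gives the first inequality in (4.2). The third follows from $u(-r)\ge u(0)\asymp1$.

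For $x\ge1$, the formula $T_i(\cosh z)=\cosh iz$ gives $T_i'(x)\le i^2T_i(x)$. Thus the logarithmic derivative of $r\mapsto u(-r)$ is at most $2/\delta$ on $[0,\infty)$. If $s\le\delta$, then $u(-s)^2\lesssim1\lesssim q(-s)$. If $s\ge\delta$, then
$$q(-s)\ge\frac1\delta\int_{s-\delta}^su(-r)^2\,dr\ge e^{-4}u(-s)^2.$$
In both cases $\delta|q'(t)|=u(t)^2\le u(-s)^2\lesssim q(-s)$, which is the second inequality in (4.2). $\square$

We need the following properties of a function $F\in C^2(\mathbb R^n)$, where $v$ ranges over unit vectors.

- **(P1)** If $\partial_vF(x)=0$, then $\partial_v^2F(x)>0$.
- **(P2)** $\min_v\partial_v^2F(x)\to\infty$ as $|x|\to\infty$.
- **(P3)** If $\partial_vF(0)=0$, then $\partial_v^2F(0)>2$.
- **(P4)** If $x\ne0$ and $\langle\nabla F(x),x\rangle\le0$, then $\langle\nabla F(0),x\rangle<-|x|^2$.

**Lemma 4.2.** *There are absolute constants $k$ and $A$ such that, for all $n\ge1$ and $m\ge2$, some polynomial $F$ on $\mathbb R^n$ of degree at most $5km$ satisfies (P1)–(P4) and*
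$$F(e_1/2)<F(0)=0,\qquad\nabla F(0)=-\frac{A^2+1}{m^2}\,e_1.$$

**Proof.** Take $c,\delta,p$ from Lemma 4.1. Set $\Theta:=256c$, fix an integer $k\ge2c^2\Theta$, and put $A:=(2c)^{k+2}$. For $x=(t,y)$, define
$$D(x):=|x|^2-t,\qquad H(x):=\int_0^tp(r)^2\,dr+A\int_0^{D(x)}p(-r)^k\,dr.$$
Then $\deg H\le4km+2\le5km$. We abbreviate
$$s:=D(x)\ge-\tfrac14,\qquad\alpha:=p(t)^2,\qquad\varphi:=Ap(-s)^k>0.$$
Let $\alpha'$ and $\varphi'\ge0$ be the derivatives with respect to $t$ and $s$, respectively. For $v=(v_1,w)$,
$$\partial_vH=\alpha v_1+\varphi\,\partial_vD,\qquad\partial_v^2H=\alpha'v_1^2+2\varphi|v|^2+\varphi'(\partial_vD)^2.\tag{4.3}$$

If $s\ge0$, then $-s\le t\le1+s$, because $s\ge t^2-t$. With $P:=p(-s)\ge1$, the bounds (4.2) give
$$\alpha\le P^2,\qquad|\alpha'|\le\frac{2cP^2}\delta,\qquad\varphi\ge AP^3,\qquad s\le c\delta P\qquad(s\ge0).\tag{4.4}$$
As $|x|\to\infty$, both $s$ and $P$ tend to infinity. Thus (4.3) and (4.4) show that $H$ satisfies (P2).

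*Step 1 (tangential curvature).* We prove (P1) for $H$. Let $v\ne0$ and $\partial_vH(x)=0$. The case $v_1=0$ is immediate from (4.3), so we rescale to $v_1=1$. Then
$$\partial_vD=2t-1+2\langle y,w\rangle=-\alpha/\varphi.$$
We will use the implication
$$\varphi\ge4\alpha\quad\Longrightarrow\quad64|v|^2\bigl(s_++(t-t^2)_+\bigr)\ge1.\tag{4.5}$$
If $|2t-1|<1/2$, it follows from $t-t^2>3/16$ and $|v|\ge1$. Otherwise its premise forces $|y||w|\ge1/8$, and it follows from $|y|^2=s+t-t^2$.

It suffices to show that one of the last two terms of $\partial_v^2H$ exceeds $|\alpha'|$. For $t\in[0,1]$, Lemma 4.1 gives $0<\alpha\le1$ and $|\alpha'|\le2c\alpha/(\delta+t)$. There are three cases.

(i) *Suppose that $t\in[0,1]$, $s\le t$, and $\varphi\ge\Theta\alpha$.* By (4.5), $|v|^2\ge1/(128(\delta+t))$. Hence
$$2\varphi|v|^2\ge\frac{4c\alpha}{\delta+t}>|\alpha'|.$$

(ii) *Suppose that $t\in[0,1]$, $s\le t$, and $\varphi<\Theta\alpha$.* Then $\varphi<A$, so $s<0$, and $-s\le t-t^2\le t$. Applying (4.1) at $-s$ gives $\varphi'/\varphi\ge k/(c(\delta+t))$. Hence
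$$\varphi'(\partial_vD)^2=\frac{\varphi'}\varphi\,\frac{\alpha^2}\varphi>\frac{k\alpha}{c\Theta(\delta+t)}\ge|\alpha'|.$$

(iii) *Suppose that $t\notin[0,1]$ or $s>t$.* Then $s>0$ and $(t-t^2)_+\le s$. By (4.4), $\varphi\ge4\alpha$, so (4.5) gives $|v|^2\ge1/(128s)\ge1/(128c\delta P)$. Since $A>128c^2$,
$$2\varphi|v|^2\ge\frac{AP^2}{64c\delta}>\frac{2cP^2}\delta\ge|\alpha'|.$$

*Step 2 (a long sublevel set).* We have $H(0)=0$ and $\nabla H(0)=(1-A)e_1$. Since $\delta\le1/4$ and $p\ge1/(2c)$ on $[0,\delta]$,
$$H(e_1/2)=\int_0^{1/2}p^2-A\int_0^{1/4}p^k\le c^2\delta-A\delta(2c)^{-k}<0.$$

*Step 3 (a short region of radial descent).* We claim that, for $x\ne0$,
$$\langle\nabla H(x),x\rangle\le0\quad\Longrightarrow\quad0<t\le A^2\delta\ \text{ and }\ 2|y|^2\le t.\tag{4.6}$$
The scalar product equals $t\alpha+\varphi(2|x|^2-t)$. If $t\le0$, then $s>0$ and $\alpha\le\varphi$ by (4.4), so the product is positive.

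Let $t>0$, and suppose that the product is nonpositive. Then $2|x|^2\le t$ and $\alpha\le\varphi$. In particular, $t\le1/2$ and $s\le-t/2$. With $z:=\delta/(\delta+t)\le1$, the bounds (4.1) give
$$\frac{z^2}{c^2}\le\alpha\le\varphi\le Ap(t/2)^k\le A(2c)^kz^3.$$
Thus $1/z\le A^2$, which proves (4.6).

*Step 4 (transverse compression).* Put $a:=(A^2+1)\delta$ and
$$F(t,y):=\frac a{A-1}\,H(t,my).$$
This change preserves (P1) and (P2). By Step 2, $F(e_1/2)<F(0)=0$ and $\nabla F(0)=-ae_1$. For a unit vector $v\perp e_1$, we have $\partial_v^2F(0)=2Aam^2/(A-1)>2$, which is (P3).

Finally, let $x\ne0$ and $\langle\nabla F(x),x\rangle\le0$. Applying (4.6) at $(t,my)$ gives
$$|x|^2\le A^2\delta t+\frac{\delta t}2<at=-\langle\nabla F(0),x\rangle.$$
This is (P4). $\square$

### 4.2. Steepening away from one point

The factor $1+j|x|^2$ in the next lemma enlarges the gradient away from the origin. The cubic term keeps the direction of the gradient close to that of $\nabla F$.

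**Lemma 4.3.** *If $F\in C^2(\mathbb R^n)$ satisfies (P1)–(P4), then*
$$f_j:=(1+j|x|^2)F+j^5F^3$$
*satisfies $(C_2)$ on $\mathbb R^n$ for all large integers $j$.*

**Proof.** *Step 1 (the normalized derivative).* Put $W:=1+j|x|^2$ and $\omega:=W+3j^5F^2$. Along a line parametrized by arc length,
$$f_j'=\omega\,(F'+E),\qquad E:=\frac{FW'}\omega,$$
and
$$E'=\frac{F'W'(W-3j^5F^2)}{\omega^2}+\frac{FW''}\omega-\frac{F(W')^2}{\omega^2}.$$
We have $|W'|\le2\sqrt{jW}$, $W''=2j$, $\omega\ge W\ge1$, and $|F|/\omega\le1/(2\sqrt{j^5W})$. Therefore
$$|E|\le j^{-2},\qquad|E'|\le2\sqrt j\,|F'|+3j^{-3/2}.\tag{4.7}$$

*Step 2 (consequences of a failure).* Suppose that, for infinitely many $j$, condition $(C_2)$ fails for $f_j$ on a segment from $x_j$ to $z_j=x_j+\ell_jv_j$, where $|v_j|=1$. We orient it so that $|x_j|\le|z_j|$. Since $\omega\ge W$,
$$-(F'+E)(0)<\frac{\ell_j}{W(x_j)},\qquad(F'+E)(\ell_j)<\frac{\ell_j}{W(z_j)}.\tag{4.8}$$

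We claim that $E(\ell_j)-E(0)=o(\ell_j)$. If $\ell_j\ge1/j$, this follows from the first bound in (4.7). If $\ell_j<1/j$, then $F'(0)>-2/j$ and $F'(\ell_j)<2/j$. By (P2), there is $B\ge0$ such that $F''\ge-B$ along all lines. Hence $|F'|\le(2+B)/j$ on the segment, and the second bound in (4.7) proves the claim.

Adding the inequalities in (4.8) now gives
$$\frac1{\ell_j}\int_0^{\ell_j}F''\le\frac1{W(x_j)}+\frac1{W(z_j)}+o(1)\le2+o(1).\tag{4.9}$$

*Step 3 (passage to the limit).* The last quarter of the segment consists of points of norm at least $|z_j|/2$. Thus (P2), the bound $F''\ge-B$, and (4.9) force $(z_j)$ to be bounded. Pass to a subsequence along which $(x_j,z_j,v_j,\ell_j)\to(x,z,v,\ell)$. Note that $1/W(x_j)\to0$ if $x\ne0$, and likewise for $z$.

If $\ell=0$, then (4.8) gives $\partial_vF(x)=0$. By (4.9), $\partial_v^2F(x)\le0$ when $x\ne0$, and $\partial_v^2F(x)\le2$ when $x=0$. This contradicts (P1) or (P3).

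If $\ell>0$, then $z\ne0$, and (4.8) gives $F'(\ell)\le0$ on the limiting segment. By (P1), $F'$ has positive derivative at each of its zeros, so $F'(0)<0$. The first inequality in (4.8) then forces $x=0$ and $-F'(0)\le\ell$. Hence
$$\langle\nabla F(z),z\rangle\le0,\qquad\langle\nabla F(0),z\rangle\ge-|z|^2,$$
contrary to (P4). $\square$

**Theorem 4.4.** *There is an absolute constant $K_0$ such that, for all $n\ge1$, $d\ge2$, and $\sigma>0$, some polynomial $f$ of degree at most $d$ satisfies $(C_\sigma)$ on all of $\mathbb R^n$ and has*
$$\operatorname{sqc}(f)\le\frac{K_0\,\sigma}{d^2}.$$
*Thus the optimal constant on $\mathbb R^n$ lies between $\xi_d$ and $K_0/d^2$.*

**Proof.** By scaling, assume that $\sigma=2$. Take $k$ and $A$ from Lemma 4.2, and set $K_0:=1800k^2(A^2+1)$. If $d<30k$, the function $|x|^2$ suffices.

Otherwise, put $m:=\lfloor d/(15k)\rfloor$, so that $m\ge2$ and $m\ge d/(30k)$. Let $F$ be given by Lemma 4.2, and let $f=f_j$ be given by Lemma 4.3. Then $\deg f\le15km\le d$, and $f$ satisfies $(C_2)$ on $\mathbb R^n$. Moreover, $f(e_1/2)<0=f(0)$ and $\nabla f(0)=\nabla F(0)$.

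If $f$ is $\mu$-quasiconvex, condition $(B_\mu)$ at the pair $(e_1/2,0)$ gives
$$\mu\le\frac{4(A^2+1)}{m^2}\le\frac{2K_0}{d^2}.$$
The lower bound $\xi_d$ is Theorem 3.1(a). $\square$

## 5. The exact constant for weakly convex functions

For weakly convex functions, passing from a thin domain to the whole space costs nothing, because we may add a convex function that vanishes near $I$.

**Lemma 5.1** (Convex completion). *Let $h$ be a model with $h''\ge-R$ on $\mathbb R$, where $R\ge0$, and let $F(t,y)=h(t)+2|y|^2$. There is a convex $G\in C^\infty(\mathbb R^n)$, vanishing near $I$, such that $F+G$ satisfies $(C_2)$ on $\mathbb R^n$.*

**Proof.** *Step 1 (the convex term).* Take $\varepsilon$ from Lemma 2.5. Choose a closed ellipsoid in $U_{\varepsilon/2}$ that contains $I$ in its interior. A large multiple $D$ of its defining quadratic is negative on $I$, is at least $1$ outside $U_{\varepsilon/2}$, and has Hessian at least the identity.

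Let $\psi(u):=e^{1-1/u}$ for $u>0$ and $\psi(u):=0$ otherwise. For $N\ge1$, set
$$\chi(u):=N\psi(N^2u),\qquad G(x):=\int_0^{D(x)}\chi(u)\,du.$$
Then $G$ is smooth and vanishes near $I$. Along a line, $G'=\chi(D)D'$ and $G''=\chi'(D)(D')^2+\chi(D)D''$. Where $\psi<1$ we have $\psi'\ge\psi^2$, so $\chi'\ge N\chi^2$ where $\chi<N$. Consequently
$$G''\ge N\min\{1,(G')^2\}\ \text{ everywhere},\qquad G''\ge N\ \text{ outside }U_{\varepsilon/2}.\tag{5.1}$$

*Step 2 (localizing a failure).* Let $N\ge8(2+R)/\varepsilon$, and suppose that a segment of length $\ell$ satisfies
$$-(F+G)'(0)<\ell,\qquad(F+G)'(\ell)<\ell.\tag{5.2}$$
Since $F''\ge-R$,
$$\int_0^\ell G''<(2+R)\ell.\tag{5.3}$$
By (5.1), the part of the segment outside $U_{\varepsilon/2}$ has length less than $\varepsilon\ell/8$. The part inside has length at most $2$. Hence $\ell\le4$, and the whole segment lies in $U_\varepsilon$.

*Step 3 (conclusion).* By Lemma 2.5(i), after reversing the segment if necessary, $-F'(0)\ge(1+\varepsilon)\ell$. Then (5.2) gives
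$$\gamma:=G'(0)>-F'(0)-\ell\ge\varepsilon\ell.$$
By convexity, $G'\ge\gamma$ on the segment. Hence (5.1) and (5.3) imply $\gamma^2<(2+R)/N$.

We also have $\ell<\gamma/\varepsilon$ and $|F'(0)|<\gamma+\ell$. The Hessian of $F$ is bounded on $U_\varepsilon$. Therefore $|F'|\le\varepsilon$ on the segment once $N$ exceeds a threshold that does not depend on the segment. Lemma 2.5(ii) then gives $(F+G)''\ge2$ there, contradicting (5.2). $\square$

**Theorem 5.2.** *Let $\sigma>0$, $\rho\ge0$, and $\theta:=(3+2\rho/\sigma)^{-1/2}$.*

*(a) A differentiable $\rho$-weakly convex function that satisfies $(C_\sigma)$ on $C$ is $\theta\sigma$-quasiconvex.*

*(b) For every $n\ge1$ and $a>\theta$, some $\rho$-weakly convex $f\in C^\infty(\mathbb R^n)$ satisfies $(C_\sigma)$ on $\mathbb R^n$ and has $\operatorname{sqc}(f)\le a\sigma$.*

**Proof.** Put $R:=2\rho/\sigma$.

(a) By Lemma 2.2, it suffices to show that $a\ge\theta$ for every trace with $a<1$. Weak convexity gives $g(t)\ge-a-Rt$ on $[0,a]$, and (2.2) gives $g(t)\ge t$ on $(a,1]$. Hence
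$$0\ge h(1)-h(0)\ge-a^2-\frac{Ra^2}2+\frac{1-a^2}2=\frac{1-(3+R)a^2}2,$$
that is, $a\ge\theta$.

(b) We may assume that $a<1$. We smooth the derivative that would make the last estimate an equality. Fix $\eta_0\in C^\infty(\mathbb R)$ with $\eta_0=0$ on $(-\infty,0]$, $\eta_0=1$ on $[1,\infty)$, and $\eta_0'>0$ on $(0,1)$. For $0<\kappa<a/4$, set $J:=[a-2\kappa,a-\kappa]$ and
$$\eta(t):=\eta_0\Bigl(\frac{t-a+2\kappa}\kappa\Bigr),\qquad g(t):=-(1-\eta(t))(a+Rt)+\eta(t)(1+\kappa)t.$$
Then $g(0)=-a$ and $g'\ge-R+a\eta'\ge-R$ on $\mathbb R$. As $\kappa\to0$, the integral $\int_0^1g$ tends to $(1-(3+R)a^2)/2<0$.

On $J$, the two branches $-(a+Rt)$ and $(1+\kappa)t$ are bounded uniformly in $\kappa$. The first is at most $-a$, and the second is at least $a/2$. Thus the inequality $|g|\le a/4$ on $J$ confines $\eta$ to a compact subset of $(0,1)$ independent of $\kappa$. At such points $\eta'$ is at least a positive constant times $1/\kappa$. For small $\kappa$, therefore,
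$$t\in J,\quad|g(t)|\le a/4\quad\Longrightarrow\quad g'(t)>2.\tag{5.4}$$
This covers all zeros of $g$ in $[0,1]$.

It remains to check that (2.1) is strict for $0\le s<t\le1$.

- If $t\ge a-\kappa$, then $g(t)>t\ge t-s$.
- If $t<a-\kappa$ and $s\le a-2\kappa$, then $-g(s)\ge a>t-s$.
- Otherwise $s,t\in J$. If $\max\{-g(s),g(t)\}\le t-s$, then $g'\ge-R$ gives $|g|\le(1+R)\kappa$ on $[s,t]$. For small $\kappa$, (5.4) yields $g(t)-g(s)>2(t-s)$, a contradiction.

A primitive $h$ of $g$ is thus a model of slope $a$ with $h''\ge-R$. Take $f:=\sigma(F+G)/2$, with $F$ and $G$ from Lemma 5.1. It satisfies $(C_\sigma)$ on $\mathbb R^n$, and its Hessian is at least $-\rho$ times the identity. Lemma 2.5 gives $\operatorname{sqc}(f)\le a\sigma$. $\square$

## 6. Conclusion

The counterexample of Bao and Nam can be made entire, but it can be neither polynomial nor weakly convex. In both of these classes, generalized quasimonotonicity implies strong quasiconvexity, with a loss in the modulus that cannot be avoided. The worst loss is a factor $\sqrt3$ for convex functions and a factor $1/\xi_d$ for polynomials of degree at most $d$ on arbitrary open convex domains. For polynomials it remains of order $d^2$ on the whole space, in every dimension.

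We have not determined the exact polynomial constant on $\mathbb R^n$ for $n\ge2$, and the constant $K_0$ of Theorem 4.4 is very large. Restriction to lines shows that the exact constant is at least $\zeta_d$ for even $d\ge8$. Whether it is asymptotic to $j_2^2/d^2$, as on the line, remains open.
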